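\documentclass{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[hmargin=3.175cm,vmargin=3.175cm]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\title{Beyond the Multi-BMBY Mechanism: Uniqueness with Collusion Resistance and a Strict Pareto Improvement without It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Multi-BMBY mechanism (MBM) of Danino, Koren and Madmon reduces the number of owners of a private company to $\bar m$ or $\bar m-1$, keeping those who value it most in their original proportions. We study all strategyproof, individually rational and deficit-free mechanisms that perform this task, for risk-neutral agents with distinct positive valuations. We show that the MBM is the worst member of this class, for every agent and at every valuation profile. It is also the only member that is weakly group strategyproof, up to changes that preserve expected payments. We then construct a budget-balanced member that gives every agent strictly more expected utility than the MBM at every profile, and that no other member dominates. A variant also raises funds for the company. The characterization implies that the lottery over the number of owners cannot be avoided. Finally, we extend all guarantees of the MBM, including its resistance to collusion, to risk-averse agents and to monotone rules for selecting the remaining owners.
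\end{abstract}

\noindent \textbf{Keywords:} mechanism design, ownership restructuring, partnership dissolution, group strategyproofness, Pareto dominance

\noindent \textbf{JEL Classification:} C72, D82

\newpage
\section{Introduction}

A startup that has gone through several rounds of financing and hiring often has more shareholders than it can coordinate. Suppose its board wants some of them to sell. Those who stay should be the ones who value the company most, and their relative voting power should not change. There is no market price to consult, nobody can be forced to take a loss, and no outsider will subsidize the transaction.

\citet{DKM} address this problem with the Multi-BMBY mechanism (MBM). The board names a target $\bar m$, the $n$ owners submit bids, and the $\bar m$'th highest bid becomes the price. Higher bidders buy and lower bidders sell. The agent who sets the price, called the threshold agent, buys or sells according to a lottery under which her expected share is unchanged. Their main theorem states that the MBM has five properties: strategyproofness, weak group strategyproofness, budget balance, individual rationality, and proportionality-preserving ex-post efficiency.

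The theorem does not say what the board's alternatives are. Every buyer values the company more than the threshold agent does, so some gains from trade remain unused. Can the owners capture them? Can the company use them to raise money, as \citet{DKM} ask? Could a different mechanism deliver an exact number of owners?

\subsection{Our contribution}

We answer these questions for every $n\ge3$, every target $1<\bar m<n$ and all positive initial shares. Valuations are positive and distinct, and agents are risk neutral unless stated otherwise. Call a mechanism \emph{admissible} if it leaves $\bar m$ or $\bar m-1$ owners, is strategyproof, individually rational and proportionality-preserving ex-post efficient, and runs no deficit in expectation. We do not assume anonymity, continuity or a single price.

Our first result turns the theorem of \citet{DKM} into a characterization (Theorem~\ref{thm:unique}). An admissible mechanism is weakly group strategyproof \emph{if and only if} it has the same share lottery and the same expected payments as the MBM. Immunity to coalitions of two already forces this conclusion. So does the requirement that the share lottery be independent of the unit of money. The theorem also shows that the MBM is the least attractive admissible mechanism: every other one gives each agent at least as much expected utility at each profile. A consequence is that no admissible mechanism determines the number of owners without a lottery.

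Our second result is a mechanism that all owners prefer (Theorem~\ref{thm:buyout}). The \emph{buyout mechanism} runs the MBM and then, with a suitable probability, buys out the threshold agent at a random price. It is admissible, exactly budget balanced, and individually rational in every realization. It gives \emph{every} agent \emph{strictly} more expected utility than the MBM at \emph{every} profile, and no admissible mechanism dominates it in turn. A variant still improves strictly on the MBM for all agents while leaving the company a positive expected revenue. These mechanisms give up the single price and weak group strategyproofness. By the first result, the latter sacrifice is unavoidable for any admissible improvement.

Along the way, we show that all five properties survive when agents are risk averse and the head count $\bar m$ is replaced by a monotone rule, such as a quota on the shares of those who stay (Lemma~\ref{lem:suff}). For example, one can guarantee that nobody ends up with more than half of the company, provided nobody starts with more than a quarter.

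\section{Related Literature}

Ownership restructuring descends from the bilateral trade problem of \citet{MS} and the partnership problem of \citet{CGK}, both of which concern Bayesian incentives. With dominant strategies, the usual approach is to sacrifice a marginal trade and use the marginal bids as prices. It appears in the double auction of \citet{McAfee}, and \citet{LM} develop it for markets in which an agent may end up on either side. The closest work to ours is \citet{DKM}, whose model, axioms and mechanism we take as our starting point. They establish the five properties of the MBM, and they list non-linear utilities, caps on shares and fund raising as open directions. We know of no earlier converse to their theorem.

The case $\bar m=2$ has a longer history. In expected shares and payments, the MBM then coincides with the pivot mechanism of \citet{BD}. If the initial shares are equal, it also coincides with the random-residual-claimant mechanism of \citet{GL}. \citet{LMS} find much more efficient budget-balanced mechanisms for allocating one object, but their agents have no initial shares to protect. \citet{Hashimoto} characterizes a second price trading rule for one object, using axioms that include equal treatment of equals and a simplicity condition, and states that the rule is second-best efficient. We use neither axiom. Claims about dominance in this problem are sensitive to the domain. If ties are allowed, agents who tie for second place can all sell to the highest bidder, and that outcome cannot be improved. Our dominance theorem concerns positive valuations without ties, and makes no claim about larger domains.

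Undominated strategyproof mechanisms are studied by \citet{GMAC} within the Groves class, and by \citet{Sprumont} for the assignment of one object under anonymity and no envy. We use their profile-by-profile way of comparing mechanisms. \citet{Shinozaki} characterizes pairwise strategyproof rules for allocating a single object, in a model without initial shares.

Three of our ingredients have known origins. Random posted prices are the robust trading mechanisms of \citet{HR}. The idea that an agent can do another a favor at negligible cost to herself is central to the analysis of bribes by \citet{Schummer}. Our coalitions cannot make side payments, so a favor must be repaid through the mechanism. Lastly, the prices generated by our monotone rules are generalized medians in the sense of \citet{Moulin}.

\section{The Model}

The set of agents is $I=\{1,\dots,n\}$ with $n\ge3$, and the target $\bar m$ satisfies $1<\bar m<n$. Agent $i$ initially holds a publicly known share $s_i>0$. The shares sum to one, and we write $s(J)=\sum_{j\in J}s_j$. Agent $i$ privately values the whole company at $v_i$, and her wealth is $v_i$ times her share plus the money she receives. Following \citet{DKM}, we exclude ties. Profiles of valuations and of bids belong to
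\[
V=\{v\in(0,\infty)^n:\ v_i\ne v_j\text{ for all }i\ne j\}.
\]

A \emph{mechanism} assigns to each bid profile $b\in V$ a lottery over final shares, which are non-negative and sum to one, and monetary transfers with finite means. Let $z_i(b)$ be the expected change in the share of agent $i$, and let $x_i(b)$ be the expected amount she receives. Measured from her initial position, her expected utility is $z_i(b)v_i+x_i(b)$. Under truthful bidding it is
\[
u_i(v)=z_i(v)v_i+x_i(v).
\]

Each profile $v$ assigns roles to the agents. The $\bar m-1$ highest form the set $B$ of \emph{buyers}, the next is the \emph{threshold agent} $\theta$, and the rest form the set $S$ of \emph{sellers}. With $v_{(r)}$ denoting the $r$'th highest coordinate, we write
\[
a=v_{(\bar m-1)},\qquad t=v_{(\bar m)},\qquad c=v_{(\bar m+1)}.
\]
We also put $L=S\cup\{\theta\}$, $k=|L|=n-\bar m+1\ge2$, and $w_i=s_i/s(B)$ for $i\in B$. These symbols refer to the profile under discussion. At a profile $v^*$ we mark them with a star.

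\subsection{Definitions}

We first recall the benchmark.

\begin{definition}[\citealp{DKM}]\label{def:mbm}
Under the \emph{MBM}, the set of final owners is $B\cup\{\theta\}$ with probability $s(B\cup\{\theta\})$, and $B$ otherwise. The final owners divide the company in proportion to their initial shares. All purchases and sales take place at the price $t$.
\end{definition}

The threshold agent has $z_\theta=0$ under this lottery. The truthful utilities in the MBM are therefore
\[
u_i^0(v)=w_i\,s(S)(v_i-t)\quad(i\in B),\qquad u_j^0(v)=s_j(t-v_j)\quad(j\in L).
\]

Next come the incentive requirements.

\begin{definition}
A non-empty coalition $J$ \emph{can manipulate} if there are $v,b\in V$ that agree outside $J$ such that $z_j(b)v_j+x_j(b)>u_j(v)$ for all $j\in J$. A mechanism is \emph{strategyproof} if no single agent can manipulate, \emph{weakly pairwise strategyproof} if no coalition of at most two can, and \emph{weakly group strategyproof} if no coalition can.
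\end{definition}

The remaining requirements concern the outcome, and are imposed at every profile.

\begin{definition}
A mechanism is \emph{individually rational} if $u_i\ge0$ for all $i$. It is \emph{ex-post individually rational} if, under truthful bidding, no realization lowers any agent's wealth. It is \emph{budget balanced} if the transfers sum to zero in every realization, and \emph{deficit-free} if $\sum_ix_i\le0$.
\end{definition}

\begin{definition}
A mechanism is \emph{proportionality-preserving ex-post efficient} if, in every realization under truthful bidding, each final owner has a higher valuation than each agent who leaves, and the final owners' shares are proportional to their initial shares.
\end{definition}

We can now specify the class of mechanisms that we compare.

\begin{definition}
A mechanism is \emph{admissible} if it is strategyproof, individually rational, deficit-free and proportionality-preserving ex-post efficient, and always leaves $\bar m$ or $\bar m-1$ owners. It is \emph{scale invariant} if its lottery over shares is the same at $b$ and $\mu b$ for all $b\in V$ and $\mu>0$. Two mechanisms are \emph{equivalent} if at every profile they have the same lottery over shares and the same expected transfers.
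\end{definition}

The share lottery of an admissible mechanism is described by a single number, the probability $\pi(v)$ that $\theta$ remains an owner. It is more convenient to use her expected sale,
\[
q(v)=-z_\theta(v)=s_\theta\Big(1-\frac{\pi(v)}{s(B\cup\{\theta\})}\Big)\in[-1,s_\theta].
\]
By proportionality,
\begin{equation}\label{eq:z}
z_i=w_i\big(s(S)+q\big)\quad(i\in B),\qquad z_\theta=-q,\qquad z_j=-s_j\quad(j\in S).
\end{equation}
Since $\sum_iz_i=0$ and there is no deficit,
\begin{equation}\label{eq:budget}
\sum_{i\in I}u_i(v)\ \le\ \sum_{i\in I}z_i(v)(v_i-t)\ =\ \sum_{i\in I}u_i^0(v)+q(v)\sum_{i\in B}w_i(v_i-t),
\end{equation}
with equality if the mechanism is budget balanced. The \emph{social welfare} is $SW(v)=\sum_i(s_i+z_i(v))v_i$. It exceeds the social welfare of the MBM by the last term of \eqref{eq:budget}.

\section{Analysis and Results}

We start with the positive properties of the MBM, which we prove in a more general form. A \emph{monotone rule} is a family $\W$ of subsets of $I$ that is closed under taking supersets, contains every set of size $n-1$, and contains no singleton. Given a bid profile, go through the agents from the highest bid downward. Let $\theta$ be the first agent at which the set of agents seen so far belongs to $\W$. The sets $B$ and $S$ of higher and lower bidders are non-empty. The \emph{$\W$-MBM} applies Definition~\ref{def:mbm} with these roles and with $t=b_\theta$. The MBM is the case $\W=\{J:|J|\ge\bar m\}$.

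\begin{lemma}\label{lem:suff}
For every monotone rule $\W$, the $\W$-MBM is strategyproof, weakly group strategyproof, budget balanced, ex-post individually rational and proportionality-preserving ex-post efficient. This remains true if each agent maximizes the expectation of an arbitrary strictly increasing concave function of her wealth.
\end{lemma}

\begin{proof}
The efficiency property holds by construction, and the budget is balanced because all trades use one price. The realized gain of agent $i$ is the change in her share times $v_i-t$. Buyers always gain shares and sellers always lose them, so under truthful bidding every realized gain is non-negative.

Suppose that all members of $J$ are strictly better off when they move the profile from $v$ to $b$. Let $B,\theta,S,t$ refer to $b$. Each member strictly prefers the new lottery to her initial wealth, so Jensen's inequality gives $z_j(b)(v_j-t)>0$ for $j\in J$. Hence $\theta\notin J$, the members in $B$ have $v_j>t$, and the members in $S$ have $v_j<t$. All other agents are truthful. It follows that $v_\theta=t$ and that $B$ is exactly the set of agents with valuations above $t$. Since $B\notin\W$ and $B\cup\{\theta\}\in\W$, the roles and the price at $v$ are the same as at $b$. The two lotteries coincide, a contradiction.
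\end{proof}

As an application, let $s_{\max}=\max_is_i$ and suppose $s_{\max}\le1/4$. Then $\W=\{J:s(J)\ge3s_{\max}\}$ is a monotone rule. It guarantees $s(B)\ge2s_{\max}$, so no final share exceeds one half.

From here on, agents are risk neutral and the roles are determined by $\bar m$.

\subsection{Admissible Mechanisms}

We use the envelope characterization of \citet{Myerson}, which is unaffected by the exclusion of ties.

\begin{observation}\label{obs:env}
A mechanism is strategyproof if and only if, for all $i$ and $v_{-i}$, the function $z_i(\cdot,v_{-i})$ is non-decreasing and
\[
u_i(y',v_{-i})-u_i(y,v_{-i})=\int_y^{y'}z_i(\xi,v_{-i})\,d\xi
\]
for all $y,y'$ that create no tie.
\end{observation}

\begin{proof}
Suppress $v_{-i}$. Strategyproofness says that $u_i(y')\ge u_i(y)+z_i(y)(y'-y)$ for all such $y,y'$. The two conditions imply this. Conversely, these inequalities make $u_i$ the restriction of a supremum of affine functions with slopes in $[-1,1]$. The supremum is convex, and $z_i(y)$ is a subgradient at all but the finitely many excluded points. Both conditions follow.
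\end{proof}

We extend $u_i(\cdot,v_{-i})$ to the excluded points by continuity. For an admissible mechanism, the extension is non-negative. Moreover, \eqref{eq:z} shows that, as long as the roles do not change,
\begin{equation}\label{eq:mono}
q\text{ is non-decreasing in the buyers' bids and non-increasing in the bid of }\theta.
\end{equation}
This also covers an increase in several buyers' bids at once: raising them in decreasing order of their new values creates no tie.

The threshold agent can earn little when the buyers' valuations are close to hers.

\begin{observation}\label{obs:small}
In an admissible mechanism, $u_\theta(v)\le v_{(1)}-t$ for all $v\in V$.
\end{observation}

\begin{proof}
A seller $j$ remains a seller at every bid below $t$, so $u_j(v)=u_j(t,v_{-j})+s_j(t-v_j)\ge z_j(v)(v_j-t)$. Buyers have non-negative utility. By \eqref{eq:budget}, $u_\theta(v)\le\sum_{i\in B}z_i(v)(v_i-t)$, and $z_i\le w_i$ for $i\in B$.
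\end{proof}

It follows that she is never a net buyer in expectation.

\begin{lemma}\label{lem:q}
In an admissible mechanism, $q(v)\ge0$ for all $v\in V$.
\end{lemma}

\begin{proof}
Fix $t'\in(t,a)$ and $0<\eps<a-t'$. Obtain $v'$ from $v$ by raising the bid of $\theta$ to $t'$ and lowering the buyers' bids to distinct points of $(t',t'+\eps)$. By \eqref{eq:mono}, $q(y,v'_{-\theta})\le q(v)$ for $y\in[t,t']$. The two observations and individual rationality give
\[
\eps\ \ge\ u_\theta(v')\ =\ u_\theta(t,v'_{-\theta})-\int_t^{t'}q(y,v'_{-\theta})\,dy\ \ge\ -(t'-t)\,q(v).
\]
Let $\eps$ tend to zero.
\end{proof}

The next lemma describes who must be paid when the threshold agent sells. Every seller could have taken her place, so all $k$ members of $L$ earn an information rent.

\begin{lemma}\label{lem:rent}
In an admissible mechanism, for all $v\in V$,
\begin{equation}\label{eq:rent}
\begin{aligned}
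u_i(v)&\ge u_i^0(v)+w_i\int_t^{v_i}q(y,v_{-i})\,dy&&(i\in B),\\
u_j(v)&\ge u_j^0(v)+\int_t^{a}q(y,v_{-j})\,dy&&(j\in L).
\end{aligned}
\end{equation}
In particular, $u_i\ge u_i^0$ for all $i\in I$. The mechanism is equivalent to the MBM if and only if $q\equiv0$.
\end{lemma}

\begin{proof}
A buyer $i$ leaves the roles unchanged at every bid above $t$. Integrate \eqref{eq:z} from $t$ to $v_i$ and use $u_i(t,v_{-i})\ge0$. An agent $j\in L$ is a seller at bids in $(v_j,t)$ and is the threshold agent at bids in $(t,a)$. Integrate \eqref{eq:z} from $v_j$ to $a$ and use $u_j(a,v_{-j})\ge0$. This proves \eqref{eq:rent}, and Lemma~\ref{lem:q} gives $u_i\ge u^0_i$.

The share lottery is that of the MBM exactly when $q\equiv0$. In that case \eqref{eq:budget} and \eqref{eq:rent} force $u_i=u_i^0$ for all $i$, so the expected transfers agree as well.
\end{proof}

\subsection{Resistance to Collusion}

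The threshold agent can help a buyer by shading her bid. If the buyer could return the favor by overbidding, the two would collude. The following lemma makes this precise without any continuity of $q$. It needs the buyer's utility at the threshold, $u_i(t,v_{-i})$, to be small, because that part of her utility might be lost when the threshold moves. Put $\kappa=(\min_is_i)^2$. By \eqref{eq:z} and Lemma~\ref{lem:q}, every buyer has $\kappa\le z_i\le1$.

\begin{lemma}\label{lem:favor}
Consider an admissible, weakly pairwise strategyproof mechanism. Let $v\in V$, $i\in B$, and $v'=(v_i',v_{-i})\in V$ with $t<v_i'<v_i$. If $\rho\in(0,1)$ satisfies $u_i(t,v_{-i})\le\rho^3$ and $3\rho^2/\kappa<t-c$, then
\[
u_\theta(v)\le u_\theta(v')+3(v_i+2)\rho/\kappa.
\]
\end{lemma}

\begin{proof}
Write $[y,\tau]$ for the profile in which $i$ bids $y$, $\theta$ bids $\tau$, and the others bid as in $v$. The roles are those of $v$ whenever $c<\tau\le t$ and $y>\tau$. Choose points $v_i'=y_0<\dots<y_N=v_i$ that avoid the other agents' bids, with steps of length at most $\rho^2$ and with $N\le v_i/\rho^2+1$. For $0<\eta<t-c$ and $0\le l<N$, put
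\[
\Delta_l(\eta)=z_i[y_{l+1},t-\eta]-z_i[y_l,t-\eta].
\]
For each $\eta$, these numbers are non-negative and sum to at most one.

Suppose the true profile is $[y_l,t]$ and the pair reports $[y_{l+1},t-\eta]$. By Observation~\ref{obs:env}, the buyer receives
\[
u_i[y_{l+1},t-\eta]-(y_{l+1}-y_l)\,z_i[y_{l+1},t-\eta]\ \ge\ u_i[y_l,t-\eta]-\rho^2\Delta_l(\eta).
\]
By individual rationality, \eqref{eq:mono} and the bound on $u_i(t,v_{-i})$,
\[
u_i[y_l,t-\eta]\ \ge\ \int_{t-\eta}^{y_l}z_i[y,t-\eta]\,dy\ \ge\ \kappa\eta+\int_t^{y_l}z_i[y,t]\,dy\ \ge\ \kappa\eta+u_i[y_l,t]-\rho^3.
\]
Thus the buyer strictly gains whenever
\begin{equation}\label{eq:gain}
\kappa\eta>\rho^3+\rho^2\Delta_l(\eta).
\end{equation}
Since $0\le q\le1$, the threshold agent receives
\[
u_\theta[y_{l+1},t-\eta]-\eta\,q[y_{l+1},t-\eta]\ \ge\ u_\theta[y_{l+1},t]-\eta.
\]
They cannot both strictly gain, so \eqref{eq:gain} implies $u_\theta[y_{l+1},t]-u_\theta[y_l,t]\le\eta$.

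The choice $\eta_1=3\rho^3/\kappa$ satisfies \eqref{eq:gain} unless $\Delta_l(\eta_1)>\rho$, which happens for at most $1/\rho$ indices. The choice $\eta_2=3\rho^2/\kappa$ satisfies \eqref{eq:gain} for every index. Both are smaller than $t-c$. Summing over $l$,
\[
u_\theta(v)-u_\theta(v')\le N\eta_1+\eta_2/\rho\le3(v_i+2)\rho/\kappa.\qedhere
\]
\end{proof}

We obtain the hypothesis on $u_i(t,v_{-i})$ by induction. We begin with the top $\bar m$ bids close together and separate them one at a time.

\begin{lemma}\label{lem:pair}
An admissible, weakly pairwise strategyproof mechanism has $q\equiv0$.
\end{lemma}

\begin{proof}
Fix $v^*\in V$ and let $\eps_0=\frac12\min\{a^*-t^*,t^*-c^*\}$. For $H\subseteq B^*$ and $0<\eps<\eps_0$, let $V(H,\eps)$ consist of the profiles in $V$ that agree with $v^*$ on $H\cup S^*$ and have all other coordinates in $(t^*-\eps,t^*+\eps)$. At such a profile the sellers are $S^*$, the members of $H$ are buyers, $|t-t^*|<\eps$, and $t-c>\eps_0$. Let $\omega(H,\eps)$ be the supremum over $V(H,\eps)$ of the utility of the threshold agent, whose identity may vary. We show by induction on $|H|$ that $\omega(H,\eps)\to0$ as $\eps\to0$.

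Observation~\ref{obs:small} gives $\omega(\emptyset,\eps)\le2\eps$. For non-empty $H$, pick $i\in H$ and put $H'=H\setminus\{i\}$. Take any $\rho\in(0,1)$ with $3\rho^2/\kappa<\eps_0$. For all sufficiently small $\eps$ we have $\omega(H',\eps)\le\rho^3$. Fix such an $\eps$ and let $v\in V(H,\eps)$.

If $y$ is slightly below $t$, then $(y,v_{-i})\in V(H',\eps)$ and its threshold agent is $i$. Hence $u_i(t,v_{-i})\le\rho^3$. If $v_i'$ is slightly above $t$, then $v'=(v_i',v_{-i})\in V(H',\eps)$ has the same threshold agent as $v$. Hence $u_\theta(v')\le\rho^3$. Lemma~\ref{lem:favor} now yields
\[
\omega(H,\eps)\le\rho^3+3(v_i^*+2)\rho/\kappa.
\]
As $\rho$ can be arbitrarily small, the induction is complete.

The profile $v^*$ lies in $V(B^*,\eps)$ for every $\eps$, so its threshold agent has utility zero. Since $v^*$ was arbitrary, this holds at every profile. For any $v\in V$ and $y\in(c,t)$, strategyproofness then gives $0=u_\theta(y,v_{-\theta})\ge(t-y)q(v)$. By Lemma~\ref{lem:q}, $q(v)=0$.
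\end{proof}

\subsection{The Budget Constraint}

When collusion is not a concern, the budget still limits how much the threshold agent can sell. For a function $f$ of the profile, define
\[
Pf(v)=\sum_{i\in B}w_i\int_t^{v_i}\big[f(v)-f(y,v_{-i})\big]\,dy,\qquad Rf(v)=\sum_{j\in L}\int_t^af(y,v_{-j})\,dy.
\]
Summing \eqref{eq:rent} and comparing with \eqref{eq:budget} shows that every admissible mechanism satisfies
\begin{equation}\label{eq:PR}
Pq\ge Rq.
\end{equation}
In words, the premium that the buyers pay above $t$ must cover the rents of $L$.

We will use this inequality twice, so we study it in a form that serves both purposes. Fix an admissible mechanism and a set $B$ of $\bar m-1$ agents. Let $L=I\setminus B$, and let $V_B$ be the set of profiles whose buyers are $B$. The integrals above stay within $V_B$. A \emph{residual} is a function on $V_B$ of the form
\[
f(v)=q(v)-g(a,t),\qquad g:[0,\infty)^2\to[0,1]\text{ continuous},
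\]
that satisfies $f\ge0$ and $Pf\ge Rf$. For instance, $q$ itself is a residual.

A residual that is positive at one profile is bounded away from zero when the members of $L$ lower their bids far enough.

\begin{lemma}\label{lem:spread}
Let $f$ be a residual with $f(v^*)>0$. There are $d>0$ and $\gamma\in(0,t^*)$ such that $f(v)\ge d$ for all $v\in V$ with $v_B=v_B^*$ and $v_L\in(0,\gamma)^L$.
\end{lemma}

\begin{proof}
List $L$ as $j_1,\dots,j_k$ so that the numbers $e_r=v^*_{j_r}$ decrease, and put $e_{k+1}=e_k/2$. For $1\le r\le k+1$, let $Y_r$ consist of the profiles in $V$ at which $j_1,\dots,j_{r-1}$ bid below $e_r$ and all other agents bid as in $v^*$. We show inductively that $f$ has a positive lower bound on each $Y_r$. This holds for $Y_1=\{v^*\}$, and the case $r=k+1$ is the lemma with $\gamma=e_{k+1}$.

Suppose $f\ge d_r>0$ on $Y_r$, where $r\le k$, and write $j=j_r$. Choose $0<\eps<e_r-e_{r+1}$ such that $g(a^*,y)\le g(a^*,e_r)+d_r/2$ for $y\in(e_r-\eps,e_r)$. Let $v\in Y_{r+1}$. Its threshold bid is at most $e_{r+1}$, and $(e_r,v_{-j})\in Y_r$. For $y\in(e_r-\eps,e_r]$, agent $j$ is the threshold agent at $(y,v_{-j})$, so \eqref{eq:mono} gives
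\[
f(y,v_{-j})\ge f(e_r,v_{-j})-d_r/2\ge d_r/2.
\]
Using $f\ge0$, we conclude that $v^*_{(1)}f(v)\ge Pf(v)\ge Rf(v)\ge\eps d_r/2$.
\end{proof}

Next we average over the buyers' bids. Fix distinct positive bids $v_L$ with maximum $t$. For $\lambda>0$, let $X^\lambda$ be the random profile with $X^\lambda_L=v_L$ in which the variables $X_i^\lambda-t$, $i\in B$, are independent and exponential with rates $\lambda w_i$. It lies in $V_B$ almost surely. Its lowest buyer's bid, $a(X^\lambda)$, equals $t$ plus an exponential variable with rate $\lambda$.

\begin{lemma}\label{lem:avg}
For a residual $f$, the function $\Phi(\lambda)=\E f(X^\lambda)$ satisfies $\Phi'(\lambda)=-\E[Pf(X^\lambda)]\le0$.
\end{lemma}

\begin{proof}
The function $f$ is bounded, and it is Lebesgue measurable in $v_B$.\footnote{A coordinatewise non-decreasing real function on a Euclidean space is continuous almost everywhere \citep{Lavric}. By \eqref{eq:mono}, $q(\cdot,v_L)$ extends to such a function: at each point, take the supremum of $q(\cdot,v_L)$ over the permitted bid vectors weakly below it, or $0$ if there are none.} Differentiating the density under the integral sign gives
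\[
\Phi'(\lambda)=\sum_{i\in B}\E\Big[f(X^\lambda)\Big(\frac1\lambda-w_i(X_i^\lambda-t)\Big)\Big].
\]
By Fubini's theorem, for each $i\in B$,
\[
\E\Big[w_i\int_t^{X_i^\lambda}f(y,X_{-i}^\lambda)\,dy\Big]=w_i\int_t^\infty e^{-\lambda w_i(y-t)}\,\E f(y,X_{-i}^\lambda)\,dy=\frac{\Phi(\lambda)}{\lambda}.
\]
Together these give the formula. The sign follows from $Pf\ge Rf\ge0$.
\end{proof}

As a first application, any admissible departure from the MBM must depend on the unit of money.

\begin{lemma}\label{lem:scale}
An admissible, scale invariant mechanism has $q\equiv0$.
\end{lemma}

\begin{proof}
Suppose $q(v^*)>0$. Apply Lemma~\ref{lem:spread} with $B=B^*$ and $f=q$, and let $M=v^*_{(1)}>\gamma$. Consider $v\in V_B$ with $t<\gamma a/M$. After multiplication by $M/a$, all buyers bid at least $M$ and all members of $L$ bid less than $\gamma$. By \eqref{eq:mono} and scale invariance, $q(v)\ge d$. Consequently, at every $v\in V_B$,
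\[
Pq(v)\ge Rq(v)\ge\int_t^aq(y,v_{-\theta})\,dy\ge d\Big(\frac{\gamma a}M-t\Big).
\]
Fix any $v_L$. Since $\E\,a(X^\lambda)\ge1/\lambda$, Lemma~\ref{lem:avg} gives $-\Phi'(\lambda)\ge d\big(\gamma/(M\lambda)-t\big)$. Hence $\Phi(\lambda)\to\infty$ as $\lambda\to0$, which contradicts $q\le1$.
\end{proof}

We can now assemble the characterization.

\begin{theorem}\label{thm:unique}
Let $n\ge3$ and $1<\bar m<n$, and consider risk-neutral agents with positive initial shares and valuations in $V$. The MBM is admissible, and every admissible mechanism gives every agent at least her MBM expected utility at every profile. For an admissible mechanism, the following statements are equivalent:
\begin{enumerate}[label=(\roman*)]
\item it is equivalent to the MBM;
\item it is weakly group strategyproof;
\item it is weakly pairwise strategyproof;
\item it is scale invariant.
\end{enumerate}
\end{theorem}

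\begin{proof}
The first claims follow from Lemmas~\ref{lem:suff} and~\ref{lem:rent}. Manipulation depends only on expected shares and transfers, so Lemma~\ref{lem:suff} shows that (i) implies (ii). Clearly (ii) implies (iii), and (i) implies (iv). By Lemmas~\ref{lem:pair} and~\ref{lem:scale}, each of (iii) and (iv) implies $q\equiv0$, which gives (i) by Lemma~\ref{lem:rent}.
\end{proof}

In particular, the lottery cannot be removed, even if collusion is ignored and money may be burned.

\begin{corollary}\label{cor:exact}
No admissible mechanism chooses the final shares deterministically at every profile. For $1\le m<n$, no strategyproof, individually rational, deficit-free and proportionality-preserving ex-post efficient mechanism always leaves exactly $m$ owners.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:q} gives $\pi\le s(B\cup\{\theta\})<1$. A deterministic choice must therefore have $\pi\equiv0$. It is scale invariant but differs from the MBM, contradicting Theorem~\ref{thm:unique}. A mechanism as in the second claim would have deterministic shares and be admissible for $\bar m=\max\{m,2\}$.
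\end{proof}

\subsection{The Buyout Mechanism}

Theorem~\ref{thm:unique} shows that an improvement needs a monetary scale. We supply one through a random posted price. Let $G$ be any probability distribution on $(0,\infty)$ with a continuous, strictly increasing distribution function. It need not be related to the valuations.

\begin{definition}
The \emph{buyout mechanism} with distribution $G$ and real parameter $K\ge k$ collects one bid from each agent and proceeds as follows.
\begin{enumerate}
\item Run the MBM, and independently draw $p$ from $G$.
\item Let $\sigma=\min_{j\in L}s_j$. If $\theta$ is still an owner and $t<p<a$, hold a buyout with probability
\[
\frac{\sigma}{s_\theta}\Big(1-\frac tp\Big)^{K-1}.
\]
\item In a buyout, $\theta$ gives up her stake $h=s_\theta/s(B\cup\{\theta\})$ and receives $ht$. Each buyer $i$ obtains the additional share $w_ih$ and pays $w_ihp$. Each of the $k$ members of $L$, including $\theta$, receives a bonus of $h(p-t)/K$. The company keeps the remaining $(1-k/K)\,h(p-t)$.\footnote{Money kept by the company is treated as leaving the agents. It does not change their valuations.}
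\end{enumerate}
\end{definition}

A higher bid raises the threshold agent's proceeds in a buyout but makes a buyout less likely. The exponent is chosen so that these two effects cancel at her true valuation. Paying the same bonus to the sellers removes their incentive to take her place.

\begin{lemma}\label{lem:buyout}
The buyout mechanism is admissible and ex-post individually rational, and it satisfies \eqref{eq:rent} with equality. It gives every agent strictly more expected utility than the MBM at every $v\in V$.
\end{lemma}

\begin{proof}
After a buyout, buyer $i$ holds $s_i/s(B\cup\{\theta\})+w_ih=w_i$. Hence the mechanism leaves $\bar m$ or $\bar m-1$ owners and is proportionality-preserving ex-post efficient. It has no deficit because $K\ge k$.

Under truthful bidding, a buyout adds $w_ih(v_i-p)>0$ to the wealth of buyer $i$ and $h(p-t)/K>0$ to the wealth of each member of $L$. It occurs with positive probability, since $G$ gives positive mass to $(t,a)$. Together with Lemma~\ref{lem:suff}, this proves ex-post individual rationality and the strict improvement.

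The probability that $\theta$ survives the first step, multiplied by $h$, equals $s_\theta$. Her expected sale is therefore
\begin{equation}\label{eq:qG}
q(v)=\sigma\int_t^a\Big(1-\frac tp\Big)^{K-1}dG(p).
\end{equation}
None of the bid changes in \eqref{eq:rent} alters $L$, so none alters $\sigma$. Exchanging the order of integration gives, for $i\in B$,
\[
w_i\int_t^{v_i}q(y,v_{-i})\,dy=w_i\sigma\int_t^a(v_i-p)\Big(1-\frac tp\Big)^{K-1}dG(p),
\]
and, for $j\in L$,
\[
\int_t^aq(y,v_{-j})\,dy=\sigma\int_t^a\!\int_t^p\Big(1-\frac yp\Big)^{K-1}dy\,dG(p)=\sigma\int_t^a\frac{p-t}K\Big(1-\frac tp\Big)^{K-1}dG(p).
\]
The right-hand sides are exactly the expected gains from the buyout. Thus \eqref{eq:rent} holds with equality.

It remains to prove strategyproofness. Fix $i$ and $v_{-i}$, and let $\alpha<\beta$ be the $\bar m$'th and $(\bar m-1)$'th highest of the other bids. There are three ranges for the bid $y$ of agent $i$.
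\begin{itemize}
\item If $y<\alpha$, she is a seller, $t=\alpha$, $a=\beta$, and $z_i=-s_i$.
\item If $\alpha<y<\beta$, she is the threshold agent, $t=y$ and $a=\beta$. By \eqref{eq:qG}, $z_i=-q$ is non-decreasing in $y$. It lies in $[-s_i,0]$ because $\sigma\le s_i$.
\item If $y>\beta$, she is a buyer and $t=\beta$. The roles are fixed and $a$ is non-decreasing in $y$, so $z_i=w_i(s(S)+q)$ is positive and non-decreasing.
\end{itemize}
Hence $z_i(\cdot,v_{-i})$ is non-decreasing. In all three ranges, equality in \eqref{eq:rent} says that $u_i(y,v_{-i})=\int_\beta^yz_i(\xi,v_{-i})\,d\xi$. Observation~\ref{obs:env} completes the proof.
\end{proof}

When $K=k$, the company keeps nothing, and no further improvement is possible.

\begin{lemma}\label{lem:undom}
Let $K=k$. An admissible mechanism whose social welfare is at least that of the buyout mechanism at every profile is equivalent to it.
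\end{lemma}

\begin{proof}
Let $q,u$ refer to the given mechanism and $q^G,u^G$ to the buyout mechanism. The welfare assumption says that $f=q-q^G\ge0$. The buyout mechanism satisfies \eqref{eq:budget} and \eqref{eq:rent} with equality, so $Pq^G=Rq^G$. By \eqref{eq:PR}, $Pf\ge Rf$. On each $V_B$ we have $q^G(v)=g(a,t)$, where
\[
g(a,t)=\sigma\int_0^a\max\Big\{1-\frac tp,\,0\Big\}^{k-1}dG(p).
\]
This function is continuous on $[0,\infty)^2$, by dominated convergence and because $G$ has no atoms. Thus $f$ is a residual on each $V_B$.

Suppose $f(v^*)>0$. Let $B=B^*$ and take $d,\gamma$ from Lemma~\ref{lem:spread}. By \eqref{eq:mono} and the uniform continuity of $g$ on compact sets, there is $\eps>0$ such that $f(v)\ge d/2$ for all $v\in V$ with
\[
v_B\in\prod_{i\in B}[v_i^*,v_i^*+\eps]\qquad\text{and}\qquad v_L\in(0,\gamma)^L.
\]
For any distinct bids $v_L\in(0,\gamma)^L$ and any $\lambda\le1$, Lemma~\ref{lem:avg} then gives
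\[
\Phi(\lambda)\ \ge\ \Phi(1)\ \ge\ d':=\frac d2\prod_{i\in B}e^{-w_iv_i^*}\big(1-e^{-w_i\eps}\big)>0.
\]
The constant $d'$ does not depend on $v_L$.

Now choose $v_L$ so that its highest bid $t$ belongs to an agent whose initial share is $\sigma$. Her expected sale cannot exceed that share, so $q(X^\lambda)\le\sigma$. As $\lambda\to0$, the bid $a(X^\lambda)$ tends to infinity in probability. Therefore
\[
d'\ \le\ \sigma-\sigma\int_0^\infty\max\Big\{1-\frac tp,\,0\Big\}^{k-1}dG(p).
\]
We may take $t$ arbitrarily small, and the right-hand side then tends to zero. This contradiction proves $q=q^G$. Lemmas~\ref{lem:rent} and~\ref{lem:buyout} now give $u_i\ge u_i^G$ for all $i$, while \eqref{eq:budget} gives $\sum_iu_i\le\sum_iu_i^G$. So $u=u^G$, and the mechanisms are equivalent.
\end{proof}

The last two lemmas yield our second main result.

\begin{theorem}\label{thm:buyout}
In the setting of Theorem~\ref{thm:unique}, let $G$ be an atomless distribution with full support on $(0,\infty)$, and let $K\ge k=n-\bar m+1$. The buyout mechanism is admissible and ex-post individually rational, and it gives every agent strictly more expected utility than the MBM at every profile in $V$. It is not weakly group strategyproof. Moreover:
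\begin{enumerate}[label=(\roman*)]
\item If $K=k$, it is budget balanced and undominated: every admissible mechanism that gives the agents at least the same total expected utility at every profile is equivalent to it.
\item If $K>k$, the company's revenue is non-negative in every realization and positive in expectation at every profile.
\end{enumerate}
\end{theorem}

\begin{proof}
The opening claims follow from Lemma~\ref{lem:buyout} and Theorem~\ref{thm:unique}. The company keeps $(1-k/K)h(p-t)$ in a buyout and nothing otherwise. This gives (ii) and the budget balance in (i). Finally, by \eqref{eq:budget}, an admissible mechanism with at least the total utility of a budget-balanced one has at least its social welfare, so Lemma~\ref{lem:undom} applies.
\end{proof}

\subsection{Welfare Considerations}

The improvement in Theorem~\ref{thm:buyout} requires no information about the valuations, but its size depends on $G$. At a profile $v$, the gain in social welfare over the MBM is $q(v)\sum_{i\in B}w_i(v_i-t)$, with $q$ given by \eqref{eq:qG}. A planner should therefore place the mass of $G$ where she expects the gap between $t$ and $a$ to lie.

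For three equal partners with independent uniform valuations on $(0,1)$ and $\bar m=2$, a suitable $G$ recovers a fraction arbitrarily close to $8/27$ of the expected welfare that the MBM loses relative to the first best. The gain is much smaller when many agents leave, because each of them must be paid a rent. With equal shares and uniform valuations it decays exponentially in $k$. Appendix~\ref{app:uniform} gives the exact formula.

\section{Discussion}

For a board that wants $\bar m$ or $\bar m-1$ owners, the choice among admissible mechanisms turns on collusion. If two shareholders might coordinate their bids, the MBM is essentially the only option. If they cannot, the shareholders unanimously prefer the buyout mechanism, whatever their valuations. The same distinction settles the fund-raising question of \citet{DKM} within this class. Under weak group strategyproofness the expected revenue is zero at every profile, and without it the expected revenue can be positive at every profile.

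Several questions remain open. Both theorems assume risk neutrality and two consecutive possible numbers of owners. Lemma~\ref{lem:suff} shows that other mechanisms have all five properties once the number of owners may vary more widely, and we have not characterized that larger class. We have also exhibited a family of undominated admissible mechanisms without describing all of them, or identifying the best one for a given prior.

\appendix
\section{Welfare Gain: Equal Partners with Uniform Valuations}\label{app:uniform}

Let $s_i=1/n$ for all $i$, let $K=k$, and let the valuations be independent and uniform on $(0,1)$. Write $\bar v$ for the buyers' average valuation. Given a drawn price $p\in(0,1)$, the expected welfare gain over the MBM is
\[
\Gamma(p)=\frac1n\,\E\Big[\mathbf 1\{t<p<a\}\Big(1-\frac tp\Big)^{k-1}(\bar v-t)\Big].
\]
The event $t<p<a$ means that exactly $k$ valuations lie below $p$. It has probability $\binom nkp^k(1-p)^{n-k}$. Conditional on it, $\xi=t/p$ has density $k\xi^{k-1}$ on $(0,1)$, and $\bar v$ is independent of $\xi$ with mean $(1+p)/2$. Since $\xi^{k-1}(1-\xi)^{k-1}$ is symmetric about $1/2$, the conditional expectation equals
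\[
\int_0^1k\xi^{k-1}(1-\xi)^{k-1}\Big(\frac{1+p}2-p\xi\Big)d\xi=\frac k2\int_0^1\xi^{k-1}(1-\xi)^{k-1}d\xi=\binom{2k}k^{-1}.
\]
The expected gain of the buyout mechanism is therefore $\int_0^1\Gamma(p)\,dG(p)$, where
\[
\Gamma(p)=\frac{\binom nk\,p^k(1-p)^{n-k}}{n\binom{2k}k}\ \le\ \frac1{n\binom{2k}k}.
\]
It approaches its supremum as $G$ concentrates near $p=k/n$.

For $n=3$ and $\bar m=2$ we have $k=2$ and $\Gamma(2/3)=2/81$. The MBM falls short of the first best by $\frac13\E[v_{(1)}-v_{(2)}]=1/12$. The ratio of these two numbers is $8/27$.

\end{document}
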